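\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Maj}{Maj}
\newcommand{\E}{\mathbb{E}}

\title{The Asymptotics of Remedian Curves and Images:\\
Root-$n$ Normality after Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The remedian replaces groups of $b$ observations by their medians, $k$ times over. It was proposed as a low-storage, resistant average of $n=b^k$ curves or images. For fixed odd $b$, its error at each point is non-Gaussian and of order $n^{-1/(2+\gamma)}$, where $\gamma\in(0,1)$ depends on $b$; medians of three give $n^{-0.369}$. We show that averaging over the index set removes both defects. Let $\rho(s,t)$ be the correlation between the signs of a median-centered observation at $s$ and $t$. For i.i.d.\ random functions with regular marginals, a weighted average of the pointwise remedian is root-$n$ consistent and asymptotically normal whenever $(1-|\rho|)^{-\gamma}$ is integrable against the weights. For non-negative weights and $\rho$ bounded away from $-1$, this condition is also necessary for the root-$n$ rate in mean square. Because $\gamma<1$, it holds at every width for the usual smooth and rough Gaussian curves and images. The limiting covariance solves Schr\"oder's equation and is infinite on the diagonal. We also obtain limit theorems in Hilbert spaces, sharp thresholds for Sobolev norms and for discretization, and confidence intervals that need no extra storage. Finally, we treat $b\to\infty$, correcting two conjectures of Labo.
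\end{abstract}

\section{Introduction}

Fix an odd number $b\geq3$. To find the \emph{remedian} of $n=b^k$ numbers, cut them into consecutive groups of $b$, keep the median of each group, and repeat until one number is left \citep{T78,RB90}. The procedure needs no tuning, commutes with monotone transformations, and runs on a stream in a $k\times b$ matrix.

Storage matters most when each observation is large, and \citet{RB90} put the remedian forward for averaging curves and images. It then works as follows:
\begin{enumerate}
\item Each cell of the matrix holds one function on an index set $T$.
\item The data $X_1,X_2,\ldots$ enter row 1. A full row sends its pointwise median to the next row and is cleared.
\item The pointwise median of row $k$ is the estimate $R_k$ of the median function $\mu$.
\end{enumerate}
We call the remedian \emph{deep} when $b$ is fixed and $k\to\infty$, and \emph{wide} when $b\to\infty$. Deep remedians store only $\mathcal O(\log n)$ functions.

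\subsection{How Accurate is a Remedian Curve?}\label{sec:how}

Write $b=2h+1$ and
\[
\theta\coloneqq\frac{b!}{4^h\,h!^2},\qquad \lambda\coloneqq\frac{\theta^2}{b},\qquad \gamma\coloneqq\frac{\log(1/\lambda)}{\log\theta}.
\]
Raising $b$ by two multiplies $\theta$ by $(b+2)/(b+1)$ and $\lambda$ by $b(b+2)/(b+1)^2$, and Stirling's formula gives $\lambda\to2/\pi$. Hence
\begin{equation}\label{eq:const}
\theta\geq3/2,\qquad 2/\pi<\lambda\leq3/4,\qquad \lambda\theta>1.
\end{equation}
For the last inequality, check $b=3$ directly and use $\theta\geq15/8$ otherwise. It says that $\gamma<1$, or equivalently that $n=\theta^{(2+\gamma)k}<\theta^{3k}$.

At a single point $t$, the deep remedian's error is of order $\theta^{-k}=n^{-1/(2+\gamma)}$ and has a non-Gaussian limit \citep{RB90}. Each row inflates the variance, relative to that of the sample median, by $1/\lambda$. So the deep remedian has asymptotic efficiency zero at every point of the curve.

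The errors at different points behave quite differently. Let $\rho$ be the correlation between the signs of $X(s)-\mu(s)$ and $X(t)-\mu(t)$. While this correlation is near one, each row multiplies its distance from one by about $\theta$. Once it is small, each row multiplies it by about $\lambda$, which exactly cancels the variance inflation. The covariance at $(s,t)$ is therefore inflated by only the first $\log_\theta(1/(1-\rho))$ or so rows, for a total factor of about $(1-\rho)^{-\gamma}$, however deep the remedian is. For a smooth curve $1-\rho$ is typically of order $|s-t|$, and $|s-t|^{-\gamma}$ is integrable because $\gamma<1$.

This suggests that the slow pointwise error consists of rapid oscillations, which cancel in a mean amplitude, a Fourier coefficient or the brightness of a region. We prove that they do, and that what remains is Gaussian and of order $n^{-1/2}$.

\subsection{Previous Work}

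The distribution theory of the remedian has been developed for scalar data. \citet{RB90} and \citet{CL93} treat deep remedians, \citet{CC05} prove asymptotic normality when $b$ and $k$ both grow, and \citet{CH13} study the remedian's rank. \citet{L24}, our starting point, treats $b\to\infty$ with $k$ fixed. He finds the joint limit of the mean, the median, the remedian and its rank, and conjectures limit laws for remedians applied in parallel to the components of a vector. We know of no published limit theorem for the remedian of curves or images.

For the ordinary sample median, \citet{BR88} cover vectors, \citet{S07} covers Brownian motions, and \citet{KZ13} cover general processes. Stochastic approximation attains the pointwise root-$n$ rate with little storage \citep{T83}, using step sizes and a density estimate. The fact that linear functionals of a slowly converging estimator can converge at the root-$n$ rate is familiar in density estimation \citep{BR03}.

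We borrow tools from the theory of noise sensitivity. The recursion for the correlation of iterated majorities of fair signs is standard \citep{BKS99,MO03,OD14}, and energy integrals like ours control exceptional times in dynamical percolation \citep{SS10}. Its normalized limit, our function $K$, is the Schr\"oder function of a branching process \citep{AN72}. We also use the projection method of \citet{H68}. To handle a real-valued estimator we need correlation bounds for signs at every threshold, which Lemmas~\ref{lem:psi} and~\ref{lem:fourier} supply.

\subsection{Our Contributions}

Our main result, Theorem~\ref{thm:deep}, is a root-$n$ central limit theorem for deep remedians of i.i.d.\ random functions with regular marginals. It holds in a Hilbert norm whenever a certain energy integral is finite. When the norm has a non-negative kernel and $\rho$ is bounded away from $-1$, infinite energy rules out the root-$n$ rate in mean square. The theorem rests on a Bahadur-type formula, Theorem~\ref{thm:bahadur}, whose error bound holds for every width and depth with absolute constants.

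For curves and images with $1-\rho(s,t)\asymp|s-t|^H$, where $0<H\leq1$, and with $\rho$ bounded away from $-1$, we deduce the following.
\begin{itemize}
\item Every average with bounded weights is root-$n$ consistent and asymptotically normal.
\item The whole estimate converges at the root-$n$ rate in negative Sobolev norms exactly when their order exceeds $\gamma H/2$.
\item A grid average attains that rate exactly when the grid has at least a constant times $n^{\gamma/(2+\gamma)}$ points (Table~\ref{tab:exp}).
\end{itemize}

Section~\ref{sec:prelim} gives the assumptions and the Bahadur formula. Section~\ref{sec:deep} treats deep remedians, their efficiency and confidence intervals. Section~\ref{sec:wide} treats wide remedians and the conjectures of \citet{L24}. Section~\ref{sec:conc} concludes, and the appendices contain the longer proofs.

\begin{table}[t]
\centering
\begin{tabular}{r|ccc}
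 & $b=3$ & $b=5$ & $b=11$\\
\hline
$\gamma$ & $0.710$ & $0.560$ & $0.408$\\
error at a point & $n^{-0.369}$ & $n^{-0.391}$ & $n^{-0.415}$\\
error of an average & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$\\
grid points needed & $n^{0.262}$ & $n^{0.219}$ & $n^{0.169}$
\end{tabular}
\caption{Deep remedians under the assumptions of Corollary~\ref{cor:curves}.}
\label{tab:exp}
\end{table}

\section{Preliminaries}\label{sec:prelim}

We write $\psi_j$ and $g_j$ for the $j$-fold compositions of functions $\psi$ and $g$, with $\psi_0$ and $g_0$ the identity. Positive constants $c$ and $C$ may change from line to line. They are absolute unless we say otherwise.

\subsection{Assumptions}

Let $(T,\nu)$ be a probability space with a countably generated $\sigma$-field. Integrals over $T$ are taken with respect to $\nu$, and $\langle\phi,f\rangle\coloneqq\int\phi f$. Let $X$ be a jointly measurable process on $T$, and let $F_t$ be the distribution function of $X(t)$. We assume that
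\begin{equation}\label{eq:iid}
X_1,\ldots,X_n\text{ are i.i.d.\ copies of }X,\text{ and every }F_t\text{ is continuous}.
\end{equation}
Put $\mu(t)\coloneqq F_t^{-1}(1/2)$. We call the marginals \emph{regular} if there are a constant $B$ and a function $q$ such that, for all $t\in T$ and $|y|<1$,
\begin{equation}\label{eq:reg}
|\mu(t)|\leq B,\qquad \frac1B\leq q(t)\leq B,\qquad
\left|F_t^{-1}\!\left(\frac{1+y}{2}\right)-\mu(t)-q(t)y\right|\leq\frac{By^2}{(1-y^2)^B}.
\end{equation}
Here $q(t)=1/(2F_t'(\mu(t)))$. By Taylor's theorem and Markov's inequality, (\ref{eq:reg}) holds if, uniformly in $t$, the density is Lipschitz and bounded above and below near $\mu(t)$, and $X(t)$ has a bounded absolute moment of some positive order.

The variable $Y(t)\coloneqq2F_t(X(t))-1$ is uniform on $[-1,1]$. Dependence enters only through
\[
\rho(s,t)\coloneqq\E\left[\sgn Y(s)\,\sgn Y(t)\right].
\]

To measure errors, let $\kappa$ be a symmetric, positive semidefinite kernel with $\|\kappa\|_1\coloneqq\iint|\kappa|<\infty$, and put
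\[
\|f\|_\kappa^2\coloneqq\iint\kappa(s,t)f(s)f(t).
\]
This is at most $\int\bar\kappa f^2$, where $\bar\kappa(s)\coloneqq\int|\kappa(s,\cdot)|$. Let $\mathcal H_\kappa$ be the separable Hilbert space obtained by completing $L^2(\bar\kappa\,d\nu)$ in this seminorm. A random function $f$ satisfies
\begin{equation}\label{eq:crude}
\E\|f\|_\kappa^2\leq\|\kappa\|_1\sup_t\E f(t)^2.
\end{equation}
The basic example is $\kappa(s,t)=\phi(s)\phi(t)$, for which $\|f\|_\kappa=|\langle\phi,f\rangle|$.

\subsection{The Remedian's Distribution}

Let $V_k(t)\coloneqq2F_t(R_k(t))-1$. This is the remedian of $Y_1(t),\ldots,Y_n(t)$. The majority of $b$ independent signs with mean $y$ has mean
\[
\psi(y)\coloneqq\theta\int_0^y(1-x^2)^h\,dx,
\]
so $\Pr(V_k(t)\leq y)=(1+\psi_k(y))/2$. Clearly $|\psi_j(y)|\leq\theta^j|y|$. The next lemma gives a bound in the other direction.

\begin{lem}\label{lem:psi}
For $|y|<1$ and $j\geq0$,
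\begin{gather}
(1-y^2)^b\leq1-\psi(y)^2\leq(1-y^2)^{h+1},\label{eq:sandwich}\\
|\artanh\psi_j(y)|\geq\theta^j|\artanh y|.\label{eq:logit}
\end{gather}
In particular, $\Pr(|\artanh V_k(t)|>z)\leq2\exp(-2\theta^kz)$ for $z\geq0$.
\end{lem}

\begin{proof}
Let $\mathsf P_y$ be the law of $b$ independent signs with mean $y$. Splitting the sum according to the majority and applying Cauchy--Schwarz gives
\[
(1-y^2)^{b/2}=\sum_\xi\sqrt{\mathsf P_y(\xi)\mathsf P_{-y}(\xi)}\leq\sqrt{1-\psi(y)^2}.
\]
Next, $u(y)\coloneqq\psi(y)^2+(1-y^2)^{h+1}-1$ vanishes at $0$ and $1$, and
\[
u'(y)=2(1-y^2)^h\{\theta\psi(y)-(h+1)y\}.
\]
The term in braces is concave on $[0,1]$ and vanishes at $0$, so it cannot pass from negative to positive. Hence $u\geq0$, which completes (\ref{eq:sandwich}). It follows that $(\artanh\psi)'\geq\theta/(1-y^2)$, and (\ref{eq:logit}) follows by integration and induction. For the tail bound use $1-\tanh z\leq2e^{-2z}$.
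\end{proof}

\begin{lem}\label{lem:linear}
Under (\ref{eq:iid}) and (\ref{eq:reg}), if $\theta^k\geq4B$, then
\[
\sup_t n\,\E\{R_k(t)-\mu(t)-q(t)V_k(t)\}^2\leq CB^2\theta^{-k}.
\]
\end{lem}

\begin{proof}
Almost surely $R_k(t)=F_t^{-1}((1+V_k(t))/2)$. With $Z\coloneqq|\artanh V_k(t)|$, the expectation is at most $B^2\E[Z^4e^{4BZ}]\leq CB^2\theta^{-4k}$, by Lemma~\ref{lem:psi}. Now use $n<\theta^{3k}$.
\end{proof}

\subsection{The Remedian's Sign Correlations}

Take $b$ independent pairs of fair signs, each with correlation $x$, and let $g(x)$ be the correlation of the two majorities. Then
\[
\E\left[\sgn V_j(s)\,\sgn V_j(t)\right]=g_j(\rho(s,t)).
\]
By the Fourier expansion of the majority function \citep[Chapter 2]{OD14}, $g$ is an odd polynomial with non-negative coefficients and $g(1)=1$. Each sign is pivotal with probability $\theta/b$, so $g'(0)=\lambda$ and $g'(1)=\theta$. For example, $g(x)=(3x+x^3)/4$ when $b=3$. In general,
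\begin{equation}\label{eq:gbounds}
\lambda x\leq g(x)\leq\lambda x+(1-\lambda)x^2,\qquad0\leq x\leq1.
\end{equation}

\begin{fact}\label{fact:contract}
If $0\leq x_0\leq1/2$ and $0\leq x_{i+1}\leq\lambda x_i+(1-\lambda)x_i^2$ for all $i$, then $x_i\leq e^4\lambda^ix_0$.
\end{fact}

\begin{proof}
By (\ref{eq:const}), $x_{i+1}\leq\frac78x_i$, so $\sum x_i\leq4$. Also $x_{i+1}\leq\lambda x_i(1+x_i)$.
\end{proof}

Define
\[
K_j(x)\coloneqq\lambda^{-j}g_j(x),\qquad \ell(x)\coloneqq\min\{j\geq0:|g_j(x)|\leq1/4\},
\]
with $\ell(\pm1)=\infty$. Thus $\ell$ counts the rows needed to make a correlation small.

\begin{lem}\label{lem:K}
Write $\ell=\ell(x)$.
\begin{enumerate}
\item $|K_j(x)|\leq C\lambda^{-(\ell\wedge j)}$. If $|x|>1/4$, then also $|K_j(x)|\geq\frac18\lambda^{-(\ell\wedge j)}$.
\item On $(-1,1)$, $K_j$ converges to an odd power series $K(x)=x+\mathcal O(x^3)$ with non-negative coefficients. It solves Schr\"oder's equation $K(g(x))=\lambda K(x)$.
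\item $\lambda^{-\ell}\asymp(1-|x|)^{-\gamma}$, with constants depending only on $b$.
\end{enumerate}
\end{lem}

\begin{proof}
Take $x\geq0$. For $j<\ell$, part 1 holds because $1/4<g_j(x)\leq1$. For $j\geq\ell$, the upper bound follows from Fact~\ref{fact:contract}, and the lower bound from $g_j(x)\geq\lambda^{j-\ell+1}g_{\ell-1}(x)$. Part 2 follows from part 1, since $K_{j+1}-K_j=\lambda^{-j-1}(g\circ g_j-\lambda g_j)$ has non-negative coefficients and no linear term.

For part 3, let $x<1$ and $u_i\coloneqq1-g_i(x)$. Convexity gives $u_{i+1}\leq\theta u_i$, so $3/4\leq\theta^\ell u_0$. By (\ref{eq:gbounds}),
\begin{equation}\label{eq:escape}
u_{i+1}\geq u_i\{1+(1-\lambda)g_i(x)\}\geq\tfrac{17}{16}u_i\qquad\text{for }i<\ell,
\end{equation}
so $\sum_{i<\ell}u_i\leq16$. The polynomial $\{1-g(1-u)\}/(\theta u)$ is positive on $[0,1]$ and equals one at zero. It is therefore at least $e^{-C_bu}$ for some $C_b$, and $1\geq u_\ell\geq e^{-16C_b}\theta^\ell u_0$. Finally, $\lambda^{-\ell}=\theta^{\gamma\ell}$.
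\end{proof}

\subsection{A Bahadur Formula for the Remedian}

\citet{B66} approximates the sample median by an average of signs. For the remedian we average the signs of its intermediate medians. For $0\leq j<k$, let $N\coloneqq b^{k-j}$, and let $V_{j,1},\ldots,V_{j,N}$ be the remedians of the consecutive blocks of $b^j$ functions $Y_i$. Put
\[
L_j(t)\coloneqq\frac{1}{N\theta^j}\sum_{i=1}^N\sgn V_{j,i}(t),\qquad\text{so that}\qquad n\,\E[L_j(s)L_j(t)]=K_j(\rho(s,t)).
\]

\begin{thm}\label{thm:bahadur}
Assume (\ref{eq:iid}), and let $b\geq3$ be odd and $k\geq1$. Write $\ell=\ell(\rho(s,t))$ and $\Lambda=\lambda^{-(\ell\wedge k)}$. With absolute constants:
\begin{enumerate}
\item $n|\E[V_k(s)V_k(t)]|\leq C\Lambda$ for all $s,t$.
\item $n\,\E[V_k(s)V_k(t)]\geq c\Lambda-C$ whenever $\rho(s,t)\geq0$.
\item For $0\leq j<k$,
\[
n\,\E\|V_k-L_j\|_\kappa^2\leq C\iint|\kappa|\,\Lambda\,\lambda^{(j-\ell)_+}+C\|\kappa\|_1\lambda^{-j}\theta^{j-k}.
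\]
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{app:bahadur}.
\end{proof}

For fixed $b$ and $j$, the variable $L_j(t)$ is of order $n^{-1/2}$, far smaller than $V_k(t)$. The approximation in part 3 thus fails at every single point. It becomes useful only after integration.

\section{Asymptotic Normality of Deep Remedians}\label{sec:deep}

In this section $b$ is fixed and $k\to\infty$.

\subsection{The Central Limit Theorem}

Define the energy of $\kappa$ and its truncation by
\[
\mathcal E\coloneqq\iint\frac{|\kappa|}{(1-|\rho|)^\gamma},\qquad
\mathcal E_k\coloneqq\iint|\kappa|\min\left\{(1-|\rho|)^{-\gamma},\,\lambda^{-k}\right\},
\]
with $0/0=0$.

\begin{thm}\label{thm:deep}
Assume (\ref{eq:iid}) and (\ref{eq:reg}).
\begin{enumerate}
\item If $\mathcal E<\infty$, then $\sqrt n(R_k-\mu)$ converges in distribution in $\mathcal H_\kappa$, together with its second moment, to a centered Gaussian element $G$. The covariance operator of $G$ is the limit, as $j\to\infty$, of those given by the kernels $q(s)q(t)K_j(\rho(s,t))$, and
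\[
\E\|G\|_\kappa^2=\iint\kappa(s,t)q(s)q(t)K(\rho(s,t)).
\]
In particular, if $\iint|\phi(s)\phi(t)|(1-|\rho(s,t)|)^{-\gamma}<\infty$, then
\begin{equation}\label{eq:clt}
\sqrt n\,\langle\phi,R_k-\mu\rangle\implies\mathcal N(0,\sigma^2),\qquad
\sigma^2\coloneqq\iint\phi(s)\phi(t)q(s)q(t)K(\rho(s,t)).
\end{equation}
\item If $\theta^k\geq4B$, then $n\,\E\|R_k-\mu\|_\kappa^2\leq C\mathcal E_k$. If also $\kappa\geq0$ and $\rho\geq\rho_0>-1$, then
\[
n\,\E\|R_k-\mu\|_\kappa^2\geq c\,\mathcal E_k-C\|\kappa\|_1.
\]
The constants depend only on $b$, $B$ and, in the lower bound, $\rho_0$. For such $\kappa$ and $\rho$, therefore, $\E\|R_k-\mu\|_\kappa^2=\mathcal O(1/n)$ if and only if $\mathcal E<\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{app:deep}.
\end{proof}

By Lemma~\ref{lem:K}, $K(x)$ is of order $(1-x)^{-\gamma}$ as $x\uparrow1$. The limiting field thus has averages but no values at points. Scalar data correspond to a one-point $T$, where $\rho=1$ and the energy is infinite.

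\subsection{Curves and Images}

Let $T=[0,1]^p$ with Lebesgue measure, and suppose that, for some $0<H\leq1$,
\begin{equation}\label{eq:H}
1-\rho(s,t)\asymp|s-t|^H\qquad\text{and}\qquad\inf\rho>-1.
\end{equation}
For a Gaussian field with correlation $r(s,t)$, Sheppard's formula gives $\rho=\frac2\pi\arcsin r$. So (\ref{eq:H}) holds when $1-r\asymp|s-t|^{2H}$ and $\inf r>-1$. Examples are Brownian motion on an interval away from zero ($H=1/2$) and the smooth field with $r=\exp(-|s-t|^2)$ ($H=1$). Increasing transformations of the marginals do not change $\rho$.

\begin{cor}\label{cor:curves}
Assume (\ref{eq:iid}), (\ref{eq:reg}) and (\ref{eq:H}), and fix any odd $b\geq3$.
\begin{enumerate}
\item The limit (\ref{eq:clt}) holds for every bounded $\phi$.
\item For $0<\alpha<p/2$, let $\|\cdot\|_{-\alpha}$ be the negative Sobolev norm with kernel $|s-t|^{2\alpha-p}$. If $\alpha>\gamma H/2$, then $\sqrt n(R_k-\mu)$ has a Gaussian limit in this norm. Otherwise
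\[
\E\|R_k-\mu\|_{-\alpha}^2\asymp
\begin{cases}
n^{-1}\log n,&\alpha=\gamma H/2,\\
n^{-(2+2\alpha/H)/(2+\gamma)},&\alpha<\gamma H/2.
\end{cases}
\]
\item The average of $R_k-\mu$ over a regular grid of $d=d(n)$ points has mean square $\mathcal O(1/n)$ if and only if $\liminf d\,n^{-\gamma/(2+\gamma)}>0$.
\item If $\mu$ is H\"older of order $\beta$, then a kernel smoothing of $R_k$ estimates $\mu$ at any interior point with mean squared error $\mathcal O(n^{-2\beta/(2\beta+\gamma H)})$.
\end{enumerate}
\end{cor}

\begin{proof}
Under (\ref{eq:H}) we have $1-|\rho|\asymp|s-t|^H$, and $\gamma H<1\leq p$. This gives part 1. In part 2,
\[
\mathcal E_k\asymp\int_0^1x^{2\alpha-1}\min\{x^{-\gamma H},\theta^{\gamma k}\}\,dx.
\]
This is bounded, of order $k$, or of order $\theta^{k(\gamma-2\alpha/H)}$ in the three cases, and Theorem~\ref{thm:deep} applies.

For part 3, take $\nu$ uniform on the grid and $\kappa\equiv1$. The diagonal contributes $\lambda^{-k}/d=n^{\gamma/(2+\gamma)}/d$ to $\mathcal E_k$, and the other pairs contribute $\mathcal O(1)$.

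For part 4, use a bounded, compactly supported smoothing kernel with integral one, vanishing moments of all positive orders below $\beta$, and bandwidth $\delta$. Its energy is $\mathcal O(\delta^{-\gamma H})$, so the mean squared error is $\mathcal O(\delta^{2\beta}+\delta^{-\gamma H}/n)$. Take $\delta=n^{-1/(2\beta+\gamma H)}$.
\end{proof}

Part 4 improves on the pointwise rate of \citet{RB90} whenever $\beta>H$, that is, whenever the signal is smoother than the noise.

\subsection{Asymptotic Relative Efficiency and Confidence Intervals}

Let $M_n$ be the pointwise sample median, and define $\sigma_0^2$ like $\sigma^2$, with $\rho$ in place of $K(\rho)$. Let $R_{k-1,1},\ldots,R_{k-1,b}$ be the functions in the remedian's last row.

\begin{cor}\label{cor:are}
Under the assumptions for (\ref{eq:clt}):
\begin{enumerate}
\item The variables $\sqrt n\langle\phi,M_n-\mu\rangle$ and $\sqrt n\langle\phi,R_k-M_n\rangle$ converge jointly to independent centered normals with variances $\sigma_0^2$ and $\sigma^2-\sigma_0^2$. If $\sigma_0>0$, the deep remedian thus has positive asymptotic efficiency $\sigma_0^2/\sigma^2$ relative to the sample median.
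\item Let $S$ be the sample standard deviation of the $b$ numbers $\langle\phi,R_{k-1,i}\rangle$. If $\sigma>0$, then $\sqrt b\,\langle\phi,R_k-\mu\rangle/S$ converges to Student's distribution with $b-1$ degrees of freedom.
\end{enumerate}
\end{cor}

\begin{proof}
See Appendix~\ref{app:deep}.
\end{proof}

Part 2 yields confidence intervals from the contents of the matrix, in the manner of \citet{IM10}. Neither $q$ nor $\rho$ has to be estimated. It works because, after integration, the pointwise \emph{median} of the last row is asymptotically equivalent to its \emph{mean}.

The efficiency can be close to one. Let $W_1,\ldots,W_n$ be i.i.d.\ $\mathcal N(\vartheta,I_p)$, let $\nu$ be uniform on the unit sphere of $\mathbb R^p$, and put $X_i(u)\coloneqq u^{\mathsf T}W_i$. The remedian version of the projection median of \citet{DK09} and \citet{BBT12} is
\[
\hat\vartheta\coloneqq p\int u\,R_k(u)\,d\nu(u).
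\]

\begin{cor}\label{cor:proj}
For every $p\geq2$ and every odd $b\geq3$, we have $\sqrt n(\hat\vartheta-\vartheta)\implies\mathcal N(0,v_pI_p)$, where $v_p=1+\mathcal O(1/p)$ with a constant depending only on $b$.
\end{cor}

\begin{proof}
Take $\kappa(u,v)=x\coloneqq u^{\mathsf T}v$. Then $q^2=\pi/2$, $\rho=\frac2\pi\arcsin x$ and $1-|\rho|\asymp\sqrt{1-x^2}$. Under $\nu\otimes\nu$, $x^2$ has the $\mathrm{Beta}(\frac12,\frac{p-1}{2})$ law, so $\mathcal E<\infty$ because $\gamma<1\leq p-1$. Theorem~\ref{thm:deep} and rotation invariance give the limit, with $v_p=\frac{\pi p}{2}\E[xK(\frac2\pi\arcsin x)]$. By Lemma~\ref{lem:K},
\[
0\leq xK(\tfrac2\pi\arcsin x)-\tfrac2\pi x^2\leq C_b\,x^4(1-x^2)^{-\gamma/2}.
\]
The right side has mean $\mathcal O(p^{-2})$, and $\E x^2=1/p$.
\end{proof}

When all directions are used, iterated medians of three are thus root-$n$ consistent from dimension two onward. Their efficiency relative to the sample mean tends to one as the dimension grows.

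\section{Asymptotic Normality of Wide Remedians}\label{sec:wide}

Let $g^\infty(x)\coloneqq\frac2\pi\arcsin x$ and $K_j^\infty\coloneqq(\pi/2)^jg_j^\infty$. The proof of Lemma~\ref{lem:K}, parts 1 and 2, shows that $K^\infty\coloneqq\lim_jK_j^\infty$ exists on $(-1,1)$.

\begin{thm}\label{thm:wide}
Assume (\ref{eq:iid}) and (\ref{eq:reg}), let $\phi$ be integrable, and let $b\to\infty$ through odd values.
\begin{enumerate}
\item If $k$ is fixed, then (\ref{eq:clt}) holds with $K_{k-1}^\infty$ in place of $K$.
\item If $k\to\infty$ and $\iint|\phi(s)\phi(t)|(1-|\rho(s,t)|)^{-\eta}<\infty$ for some $\eta>0$, then (\ref{eq:clt}) holds with $K^\infty$ in place of $K$.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{app:wide}.
\end{proof}

Taking $T$ finite in part 1 and using the Cram\'er--Wold device gives the joint normal limit of componentwise remedians. The first conjecture in Section 4 of \citet{L24} proposes, in our notation, the covariance $(\pi/2)^{k-1}q(s)q(t)\rho(s,t)$. The correct covariance is
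\[
(\pi/2)^{k-1}q(s)q(t)\,g_{k-1}^\infty(\rho(s,t)).
\]
Since $|g^\infty(x)|<|x|$ for $0<|x|<1$, the two agree only when $k=1$ or $\rho(s,t)\in\{0,\pm1\}$. His second conjecture applies the first to the order statistics of small buffers and needs the same correction. For instance, the minimum and maximum of two uniform variables have $\rho=8\sqrt2-11\approx0.31$.

The correction changes the cost of depth. The conjectured variance of an average grows like $(\pi/2)^{k-1}$. Under the integrability condition of part 2, the true variance stays bounded.

\section{Conclusions and Discussion}\label{sec:conc}

The deep remedian has appeared to pay for its logarithmic storage with a slower rate of convergence. For averages of curves and images satisfying (\ref{eq:reg}) and (\ref{eq:H}), it pays only a constant factor in variance, and normal-theory inference applies. Averaging does not weaken its resistance either: fewer than $(h+1)^k$ corrupted functions leave $R_k(t)$ within the range of the uncorrupted values at every $t$. That number is still a vanishing fraction of $n$ when $b$ is fixed.

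Two questions remain. When the energy is infinite, we find the order of the mean squared error for non-negative kernels, but not a limit law. And we have taken $n=b^k$ throughout, so the weighted median that handles other sample sizes is not covered.

\appendix

\section{Proof of Theorem~\ref{thm:bahadur}}\label{app:bahadur}

Let $\Maj_r$ be the $r$-fold iterated majority of $N=b^r$ signs, where $r\geq1$. For i.i.d.\ signs $\xi_i$ with mean $y\in(-1,1)$, expand it in the orthonormal basis of products:
\[
\Maj_r(\xi)=\sum_{S\subseteq\{1,\ldots,N\}}a_y(S)\prod_{i\in S}\frac{\xi_i-y}{\sqrt{1-y^2}}.
\]
Its mean is $\psi_r(y)$ and its variance is $1-\psi_r(y)^2$. Its symmetries act transitively on the inputs, so
\begin{equation}\label{eq:expand}
\Maj_r(\xi)=\psi_r(y)+\frac{\psi_r'(y)}{N}\sum_{i=1}^N(\xi_i-y)+\Delta_y(\xi),
\end{equation}
where $\Delta_y$ collects the terms with $|S|\geq2$.

\begin{lem}\label{lem:fourier}
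Let $(\xi_i,\xi_i')$ be i.i.d.\ pairs of signs with means $y,y'$ and correlation $\varrho$. Then
\[
\frac{|\E[\Delta_y(\xi)\Delta_{y'}(\xi')]|}{\sqrt{(1-\psi_r(y)^2)(1-\psi_r(y')^2)}}\leq
\begin{cases}
1&\text{always},\\
C\varrho^2\lambda^r&\text{if }|\varrho|\leq1/2.
\end{cases}
\]
\end{lem}

\begin{proof}
The first bound is Cauchy--Schwarz. For the second, put $A_y(x)\coloneqq\sum_{S\neq\emptyset}a_y(S)^2x^{|S|}$. Then
\[
|\E[\Delta_y(\xi)\Delta_{y'}(\xi')]|=\Big|\sum_{|S|\geq2}a_y(S)a_{y'}(S)\varrho^{|S|}\Big|\leq4\varrho^2\sqrt{A_y(1/2)A_{y'}(1/2)}.
\]
For $0\leq x\leq1$, $A_y(x)$ is the covariance of the two outputs when the input pairs have common mean $y$ and correlation $x$. One level of majorities turns these into pairs with common mean $\psi(y)$. Their correlation is a convex combination of $x,x^2,\ldots,x^b$, in which $x$ has weight
\[
\frac{\psi'(y)^2(1-y^2)}{b\,(1-\psi(y)^2)}=\lambda\,\frac{(1-y^2)^b}{1-\psi(y)^2}\leq\lambda,
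\]
by (\ref{eq:sandwich}). The new correlation therefore lies between $0$ and $\lambda x+(1-\lambda)x^2$, whatever the mean. Fact~\ref{fact:contract} gives $A_y(1/2)\leq C\lambda^r(1-\psi_r(y)^2)$.
\end{proof}

Put $e(y)\coloneqq\sqrt{1-\psi_k(y)^2}$. From (\ref{eq:logit}) and $1/\cosh z\leq2e^{-|z|}$,
\begin{equation}\label{eq:e}
e(y)\leq2\exp\left(-\theta^{k-i}|\psi_i(y)|\right),\qquad0\leq i\leq k.
\end{equation}
We will also use the cost of moving a threshold,
\begin{equation}\label{eq:move}
\Pr\{\sgn(V_i(t)-y)\neq\sgn V_i(t)\}=|\psi_i(y)|/2.
\end{equation}

\begin{lem}\label{lem:split}
For $0\leq j<k$ we can write $V_k=P+D$, where $\E[P(s)D(t)]=0$ for all $s,t$, and
\begin{equation}\label{eq:P}
n\,\E\{P(t)-L_j(t)\}^2\leq C\lambda^{-j}\theta^{j-k}.
\end{equation}
Moreover, whenever $\ell=\ell(\rho(s,t))\leq j$,
\begin{equation}\label{eq:D}
n|\E[D(s)D(t)]|\leq C\lambda^{j-2\ell}+C\lambda^{-j}\theta^{2(j-k)}.
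\end{equation}
\end{lem}

\begin{proof}
Let $r\coloneqq k-j$ and $\xi_i(t,y)\coloneqq\sgn(V_{j,i}(t)-y)$, which has mean $-\psi_j(y)$. Medians commute with thresholding, so
\[
V_k(t)=\frac12\int_{-1}^1\sgn(V_k(t)-y)\,dy=\frac12\int_{-1}^1\Maj_r(\xi(t,y))\,dy.
\]
Insert (\ref{eq:expand}). The constant term integrates to zero. Let $P(t)$ and $D(t)$ be the contributions of the second and third terms. Each term of $P(s)$ involves one block. Each term of $D(t)$ is a product of centered factors from at least two independent blocks. Hence $\E[P(s)D(t)]=0$.

\emph{The linear part.} Define the even, non-negative function $w(y)\coloneqq\frac12\theta^j\psi_r'(\psi_j(y))$. Since $\psi_j$ is odd,
\[
P(t)=\frac1{N\theta^j}\sum_{i=1}^NJ(V_{j,i}(t)),\qquad J(v)\coloneqq\int_{-1}^1w(y)\sgn(v-y)\,dy.
\]
The chain rule and (\ref{eq:sandwich}) give $\psi_r'\leq\theta^r(1-\psi_{r-1}^2)^h\leq\theta^r(1-\psi_r^2)^{1/3}$. So, by (\ref{eq:e}),
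\[
w(y)\leq\theta^k\exp(-\tfrac23\theta^k|y|).
\]
Put $\bar w\coloneqq\int w\leq C$. We have $\int w\,\psi_j'/\theta^j=\frac12\int\psi_k'=1$, and, because $h<\theta^2$,
\[
0\leq1-\frac{\psi_j'(y)}{\theta^j}\leq h\sum_{i<j}\psi_i(y)^2\leq C\theta^{2j}y^2.
\]
It follows that $|\bar w-1|\leq C\theta^{-2r}$. By Cauchy--Schwarz and (\ref{eq:move}),
\[
\E\{J(V_j(t))-\bar w\sgn V_j(t)\}^2\leq2\bar w\int w(y)|\psi_j(y)|\,dy\leq C\theta^{-r}.
\]
Thus $\E\{J(V_j(t))-\sgn V_j(t)\}^2\leq C\theta^{-r}$. The summands of $P(t)-L_j(t)$ are independent and centered, and $n/(N\theta^{2j})=\lambda^{-j}$. This proves (\ref{eq:P}).

\emph{The remainder.} Let $x\coloneqq|g_j(\rho(s,t))|$. Since $j\geq\ell$, we have $x\leq1/4$ and $x\leq C\lambda^{j-\ell}$. For thresholds $y,y'$, put $a\coloneqq|\psi_j(y)|+|\psi_j(y')|$, so that $a\leq\theta^j(|y|+|y'|)$. Let $\varrho$ be the correlation of $\xi_i(s,y)$ and $\xi_i(t,y')$, and let $I(y,y')$ be the covariance of the corresponding terms $\Delta$.

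If $a\leq1/10$, then (\ref{eq:move}) gives
\[
|\varrho|\leq\frac{x+a+a^2/4}{1-a^2}\leq\min\{1/2,\,2(x+a)\}.
\]
Lemma~\ref{lem:fourier} then yields $|I|\leq C\lambda^r(x+a)^2e(y)e(y')$.

If $a>1/10$, then $|\psi_j(y)|$ or $|\psi_j(y')|$ exceeds $1/20$. By Lemma~\ref{lem:fourier} and (\ref{eq:e}),
\[
|I|\leq e(y)e(y')\leq C\exp(-\theta^r/40)\sqrt{e(y)e(y')}.
\]
Here $\exp(-\theta^r/40)\leq C\theta^{-3r}\leq C\lambda^r\theta^{-2r}$, by (\ref{eq:const}).

In both cases,
\[
|I(y,y')|\leq C\lambda^r\left\{x^2+\theta^{2j}(y^2+y'^2)+\theta^{-2r}\right\}\exp\left(-\tfrac12\theta^k(|y|+|y'|)\right).
\]
Integrating gives $|\E[D(s)D(t)]|\leq C\lambda^r\theta^{-2k}(x^2+\theta^{-2r})$. Multiply by $n=\theta^{2k}\lambda^{-k}$ to get (\ref{eq:D}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bahadur}]
Orthogonality, (\ref{eq:P}) and $n\,\E L_j(t)^2=\lambda^{-j}$ give
\begin{equation}\label{eq:master}
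n\,\E[V_k(s)V_k(t)]=K_j(\rho(s,t))+n\,\E[D(s)D(t)]+\mathcal O\left(\lambda^{-j}\theta^{(j-k)/2}\right).
\end{equation}

\emph{Part 1.} If $\ell<k$, take $j=\ell$ in (\ref{eq:master}) and (\ref{eq:D}). If $\ell\geq k$, Lemma~\ref{lem:psi} gives $n\,\E V_k(t)^2\leq Cn\theta^{-2k}=C\lambda^{-k}$, and Cauchy--Schwarz applies.

\emph{Part 2.} If $\ell=0$, then $\Lambda=1$ and part 1 suffices. So let $\rho(s,t)>1/4$. We will fix absolute constants $i_0<i_1$.

Suppose first that $\ell\leq k-i_1$, and take $j=\ell+i_0$. By (\ref{eq:master}), (\ref{eq:D}) and Lemma~\ref{lem:K},
\[
n\,\E[V_k(s)V_k(t)]\geq\lambda^{-\ell}\left\{\tfrac18-C\lambda^{i_0}-C\lambda^{-i_0}\theta^{(i_0-i_1)/2}\right\}.
\]
By (\ref{eq:const}) we can choose $i_0$ and then $i_1$, independently of $b$, so that the term in braces is at least $1/16$.

Suppose next that $\ell>k-i_1$. Lemma~\ref{lem:K} gives $g_k(\rho(s,t))\geq c_0\coloneqq2^{-i_1}/8$. Let $\Gamma(y,y')$ be the covariance of $\sgn(V_k(s)-y)$ and $\sgn(V_k(t)-y')$, so that $\E[V_k(s)V_k(t)]=\frac14\iint\Gamma\,dy\,dy'$. We use three bounds.
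\begin{itemize}
\item If $|y|,|y'|\leq c_0\theta^{-k}/8$, then $\Gamma\geq c_0/2$, by (\ref{eq:move}).
\item If $|y|,|y'|\leq1/20$, then $\Gamma\geq0$. Indeed, (\ref{eq:move}) shows that $\sgn(Y(s)-y)$ and $\sgn(Y(t)-y')$ have positive covariance. With the marginals fixed, the derivative of $\E[\Maj_k(\xi)\Maj_k(\xi')]$ in the covariance of the $i$th pair is the expected product of the two discrete derivatives in coordinate $i$. This is non-negative because majority is monotone.
\item Elsewhere $|\Gamma|\leq e(y)e(y')$, and this region contributes at most $C\exp(-\theta^k/20)\leq C/n$.
\end{itemize}
Hence $n\,\E[V_k(s)V_k(t)]\geq cn\theta^{-2k}-C\geq c\Lambda-C$.

\emph{Part 3.} If $\ell\leq j$, then $\lambda^{j-2\ell}=\Lambda\lambda^{j-\ell}$ in (\ref{eq:D}). If $\ell>j$, then $\lambda^{-j}\leq\Lambda$, so (\ref{eq:master}) and part 1 give $n|\E[D(s)D(t)]|\leq C\Lambda$. Integrate these bounds against $|\kappa|$. Then use $V_k-L_j=D+(P-L_j)$, with (\ref{eq:P}) and (\ref{eq:crude}).
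\end{proof}

\section{Proofs of Theorem~\ref{thm:deep} and Corollary~\ref{cor:are}}\label{app:deep}

In this appendix, constants may depend on $b$ and $B$.

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
\emph{Part 1.} Put $Z_k\coloneqq\sqrt n(R_k-\mu)$ and
\[
Z_{k,j}\coloneqq\sqrt n\,qL_j=\frac1{\sqrt N}\sum_{i=1}^N\lambda^{-j/2}q\sgn V_{j,i}.
\]
Apply Lemma~\ref{lem:linear}, and Theorem~\ref{thm:bahadur} with the kernel $\kappa(s,t)q(s)q(t)$. For fixed $j$, this gives
\begin{equation}\label{eq:approx}
\limsup_{k\to\infty}\E\|Z_k-Z_{k,j}\|_\kappa^2\leq\varepsilon_j\coloneqq C\iint|\kappa|\,\lambda^{-\ell}\lambda^{(j-\ell)_+}.
\end{equation}
By Lemma~\ref{lem:K}, $|\kappa|\lambda^{-\ell}$ is integrable. In particular $\ell<\infty$ almost everywhere on $\{\kappa\neq0\}$, and dominated convergence gives $\varepsilon_j\to0$.

For fixed $j$, $Z_{k,j}$ is a normalized sum of i.i.d.\ bounded, centered elements of $\mathcal H_\kappa$. By the central limit theorem in Hilbert space, it converges in distribution to a Gaussian element $G_j$ with covariance kernel $q(s)q(t)K_j(\rho(s,t))$. The second moments agree, so convergence also holds in the quadratic Wasserstein metric $\mathcal W_2$. By (\ref{eq:approx}),
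\[
\mathcal W_2(G_j,G_{j'})\leq\sqrt{\varepsilon_j}+\sqrt{\varepsilon_{j'}}.
\]
That metric is complete, so $G_j$ converges to some $G$, which is centered Gaussian with the limiting covariance operator. Using (\ref{eq:approx}) again gives $\mathcal W_2(Z_k,G)\to0$. The formula for $\E\|G\|_\kappa^2$ follows by dominated convergence, since $|K_j(\rho)|\leq C\lambda^{-\ell}$.

\emph{Part 2.} By Lemma~\ref{lem:K}, $\Lambda\asymp\min\{(1-|\rho|)^{-\gamma},\lambda^{-k}\}$. Where $\rho_0\leq\rho<0$, the quantity $\Lambda$ is bounded. So, after enlarging $C$, the lower bound of Theorem~\ref{thm:bahadur} holds for all pairs $(s,t)$. Integrate both covariance bounds against $\kappa(s,t)q(s)q(t)$. By Lemma~\ref{lem:linear} and (\ref{eq:crude}),
\[
n\,\E\|R_k-\mu-qV_k\|_\kappa^2\leq C\|\kappa\|_1\leq C\mathcal E_k,
\]
and the triangle inequality transfers both bounds to $R_k-\mu$. Finally, $\mathcal E_k\uparrow\mathcal E$.
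\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:are}]
The sample median is the remedian of depth one and width $n$. Lemma~\ref{lem:linear} and (\ref{eq:widebahadur}) below therefore give $\sup_tn\,\E\{M_n(t)-\mu(t)-q(t)L_0(t)\}^2\to0$. By (\ref{eq:expand}),
\[
\E[\sgn V_{j,1}(t)\mid X_1]=(\theta/b)^j\sgn Y_1(t).
\]
Hence $n\,\E[L_0(s)L_j(t)]=\rho(s,t)$, and $L_j-L_0$ is uncorrelated with $L_0$. Apply the bivariate central limit theorem to $\langle\phi,qL_0\rangle$ and $\langle\phi,q(L_j-L_0)\rangle$, which are sums over independent blocks of size $b^j$. Letting $j\to\infty$ in (\ref{eq:approx}) proves part 1.

For $j<k-1$, the function $L_j$ is the mean of the corresponding functions for the $b$ remedians in the last row. Applying (\ref{eq:approx}) to $R_k$ and to each $R_{k-1,i}$, and letting $j\to\infty$, gives
\[
\langle\phi,R_k\rangle=\frac1b\sum_{i=1}^b\langle\phi,R_{k-1,i}\rangle+o_P(n^{-1/2}).
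\]
The $b$ terms are i.i.d.\ and asymptotically normal by (\ref{eq:clt}). Part 2 follows by the continuous mapping theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:wide}}\label{app:wide}

The bivariate central limit theorem and Sheppard's formula give $g\to g^\infty$ pointwise as $b\to\infty$. The functions are monotone and the limit is continuous, so convergence is uniform on $[-1,1]$. Thus $K_j\to K_j^\infty$ uniformly for each $j$. For fixed $j<k$, the variable $\sqrt n\langle\phi,qL_j\rangle$ is a normalized sum of $N\to\infty$ uniformly bounded i.i.d.\ terms. By Lindeberg's theorem, it has the limit (\ref{eq:clt}) with $K_j^\infty$ in place of $K$. By Lemma~\ref{lem:linear}, it remains to compare $V_k$ with $L_j$.

\emph{Part 1.} For fixed $k$, \citet[Section 3.1]{L24}, adapting \citet{CC05}, shows that
\[
\sqrt n\,V_k(t)\implies\mathcal N\left(0,(\pi/2)^{k-1}\right).
\]
Lemma~\ref{lem:psi} makes $nV_k(t)^2$ uniformly integrable, so $n\,\E V_k(t)^2\to(\pi/2)^{k-1}$. Take $j=k-1$ and $s=t$ in (\ref{eq:master}). Since $K_{k-1}(1)\to(\pi/2)^{k-1}$ and $\theta\to\infty$, we get $n\,\E D(t)^2\to0$. With (\ref{eq:P}), this gives
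\begin{equation}\label{eq:widebahadur}
\sup_tn\,\E\{V_k(t)-L_{k-1}(t)\}^2\to0,
\end{equation}
because the expectation does not depend on $t$. Now apply (\ref{eq:crude}).

\emph{Part 2.} Put $Q\coloneqq2^{1/\eta}$. As $g^\infty$ has infinite slope at one, there is an $x_1\in(1/4,1)$ with $1-g^\infty(x_1)>Q(1-x_1)$. For all large $b$ the same inequality holds for $g$, and convexity gives $1-g(x)\geq Q(1-x)$ on $[x_1,1]$. Together with (\ref{eq:escape}), this shows that
\[
\ell(x)\leq\bar\ell(x)\coloneqq\eta\log_2\frac1{1-|x|}+C_\eta
\]
for all large $b$. Since $4/3\leq1/\lambda<2$, Theorem~\ref{thm:bahadur} gives, for fixed $j$,
\[
\limsup n\,\E\langle\phi,q(V_k-L_j)\rangle^2\leq CB^2\iint|\phi(s)\phi(t)|\,2^{\bar\ell(\rho)}(3/4)^{(j-\bar\ell(\rho))_+}.
\]
The right side tends to zero as $j\to\infty$, by dominated convergence. Also $|K_j^\infty|\leq C2^{\bar\ell}$, so the limiting variances converge to the one with kernel $K^\infty$. The result follows as in Appendix~\ref{app:deep}.\qed

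\end{document}
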